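# A short proof of strong convergence of a gradient projection method for split equality and split feasibility problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vuong, Strodiot and Nguyen studied a gradient projection method for minimizing a nonnegative convex $C^1$ function that has a zero in a closed convex subset of a Hilbert space. Under an angle condition on the gradient and conditions on the parameters, they proved that its Halpern version converges strongly to the solution nearest to the anchor. We give a short, self-contained proof under the same hypotheses. When the error is measured just after the projection, one iteration produces exactly the exterior penalty function of the nearest-solution problem, and a single scalar recursion finishes the proof. No boundedness or asymptotic regularity of the iterates has to be established, and neither subsequences nor the weak topology are used. For completeness, the weak convergence of the unanchored method is derived by the classical argument. Both theorems are applied to consistent split equality and split feasibility problems.

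**Keywords:** gradient projection method; Halpern iteration; exterior penalty; split equality problem; split feasibility problem; strong convergence

**AMS Subject Classifications:** 65K05; 90C25; 47H10

## 1. Introduction

Consider real Hilbert spaces $H_1,H_2,H_3$ and nonempty closed convex sets $C\subset H_1$ and $Q\subset H_2$. For bounded linear operators $A:H_1\to H_3$ and $B:H_2\to H_3$, Moudafi's *split equality problem* [1] reads

$$(SEP)\qquad \text{find } (x,y)\in C\times Q \text{ with } Ax=By.$$

For a bounded linear operator $A:H_1\to H_2$, the *split feasibility problem* of Censor and Elfving [2] reads

$$(SFP)\qquad \text{find } x\in C \text{ with } Ax\in Q.$$

When solvable, both are instances of

$$(P)\qquad \min f(z)\quad\text{subject to } z\in S,$$

where $S$ is a closed convex subset of a real Hilbert space $H$, the function $f:H\to[0,\infty)$ is convex and of class $C^1$, and

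$$\Omega=\{z\in S\mid f(z)=0\}\neq\emptyset .$$

These assumptions on $(P)$ are in force throughout the paper.

Byrne's CQ algorithm [3] for $(SFP)$ is a gradient projection method whose stepsize depends on $\|A\|$. López et al. [4] removed this dependence with a stepsize of Polyak type. Vuong, Strodiot and Nguyen [5] extended that method to $(P)$. Under Conditions (C1)–(C3) below, they proved weak convergence [5, Theorem 3.1]. After adding Halpern's anchoring step [6], with weights that tend to zero and have a divergent sum, they obtained strong convergence to the solution nearest to the anchor [5, Theorem 5.1]. This last theorem is our subject.

Its proof in [5] first bounds the iterates $z_k$. It then derives a recursion with error term $\langle w-z^*,z_{k+1}-z^*\rangle$, where $w$ is the anchor and $z^*$ the nearest solution. This term is controlled along suitable subsequences, by showing that consecutive iterates approach each other and that weak cluster points are solutions. A lemma of He and Yang [7] passes from these subsequences to the whole sequence.

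Related proofs use Maingé's two-case argument [8], as in the recent work of Colao and Foglia [9], or another subsequence lemma, as in the finite-dimensional analysis of Barros et al. [10]. The shortest variant known to me, which I recall from the literature on split problems (for instance Wang [11]), puts the descent term, divided by the anchoring weight, into the error term. Xu's lemma [12] then suffices. One must still bound the iterates, extract a subsequence realizing the upper limit of the error term, compare consecutive iterates along it, and identify its weak cluster points.

The proof given here needs none of these steps. We follow the projected points $w_k$ rather than the iterates $z_k$. On the way from $w_k$ to $w_{k+1}$, the anchoring step gains a multiple of $\|z_{k+1}-w\|^2$ and the gradient step gains a multiple of $f(z_{k+1})$. The two gains are evaluated *at the same point*. Their sum is therefore a penalty function, which can be bounded from below on all of $S$ without any information on the iterates.

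The ingredients have precedents. Convergence of the optimal values of exterior penalty problems is classical [13], and such values are used in hierarchical minimization; see Cabot [14]. The closest argument I know is that of May [15, Section 4], who credits Cominetti, Peypouquet and Sorin [16]. May bounds the error term of a Tikhonov-regularized gradient projection method through the minimum of the regularized function. His proof uses a Lipschitz gradient, decreasing regularization parameters, square summability of the increments and weak compactness. Placing the anchor inside the operator, as the recursion for $w_k$ does, is also familiar; see Xu [17]. The contribution of this note is the pairing of the two gains in inequality (7) below, which reduces the theorem of [5] directly to the penalty estimate.

Section 2 contains two elementary inequalities and the penalty estimate. Section 3 treats the gradient step and weak convergence, and Section 4 proves the strong convergence theorem. That proof uses only Section 2 and inequality (5). Section 5 concludes. The relaxed method of [5, Section 4] is not considered.

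## 2. Preliminaries

Let $P_K$ denote the metric projection onto a nonempty closed convex set $K\subset H$. For $x\in H$ and $y\in K$ it satisfies $\langle x-P_Kx,\,y-P_Kx\rangle\le0$, or equivalently

$$\|P_Kx-y\|^2\le\|x-y\|^2-\|x-P_Kx\|^2. \tag{1}$$

The set $\Omega$ is closed and convex, so $P_\Omega$ is well defined.

Let $v,w,p\in H$, $\alpha\in[0,1]$ and $z=\alpha w+(1-\alpha)v$. Expanding the squares gives

$$\|z-p\|^2=(1-\alpha)\|v-p\|^2+\alpha\|w-p\|^2-\alpha(1-\alpha)\|v-w\|^2 .$$

Since $\|z-w\|^2=(1-\alpha)^2\|v-w\|^2\le(1-\alpha)\|v-w\|^2$, it follows that

$$\|z-p\|^2\le(1-\alpha)\|v-p\|^2+\alpha\left(\|w-p\|^2-\|z-w\|^2\right). \tag{2}$$

The next lemma is the penalty estimate. Its proof is the usual argument for nested closed convex sets in a Hilbert space.

**Lemma 2.1.** *Let $w\in H$, $d=\operatorname{dist}(w,\Omega)$ and $\varepsilon>0$. There is an integer $n\ge1$ such that*

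$$\|z-w\|^2+nf(z)>d^2-\varepsilon\qquad\text{for all } z\in S.$$

*Proof.* Otherwise the decreasing closed convex sets

$$K_n=\{z\in S\mid \|z-w\|^2+nf(z)\le d^2-\varepsilon\},\qquad n\ge1,$$

are all nonempty. Put $x_n=P_{K_n}w$. For $m\ge n$ we have $x_m\in K_n$, so (1) gives

$$\|x_m-x_n\|^2\le\|x_m-w\|^2-\|x_n-w\|^2 .$$

Thus $\|x_n-w\|^2$ is nondecreasing. Being at most $d^2-\varepsilon$, it converges, and so $\{x_n\}$ is a Cauchy sequence. Its limit $x\in S$ satisfies $\|x-w\|^2\le d^2-\varepsilon$. Also $f(x)=0$, because $0\le f(x_n)\le d^2/n$. This contradicts the definition of $d$. $\square$

## 3. The gradient projection method

For $z_k\in S$ with $\nabla f(z_k)\ne0$, the gradient projection step of [5] is

$$w_k=P_S\big(z_k-\lambda_k\nabla f(z_k)\big),\qquad \lambda_k=\frac{\rho_kf(z_k)}{\|\nabla f(z_k)\|^2},\qquad \rho_k\in(0,4). \tag{3}$$

**Algorithm 1** ([5, Algorithm 1])

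- **Step 1.** Take $z_0\in S$ and $k=0$.
- **Step 2.** Stop if $\nabla f(z_k)=0$.
- **Step 3.** Compute $w_k$ by (3) and put $z_{k+1}=w_k$.
- **Step 4.** Increase $k$ by one and return to Step 2.

A point of $S$ at which the gradient vanishes minimizes $f$, and hence belongs to $\Omega$. As in [5], the convergence statements concern runs that do not stop (see, however, Remark 1). The hypotheses are those of [5]:

- **(C1)** $\langle\nabla f(z_k),z_k-p\rangle\ge2f(z_k)$ for all $k$ and all $p\in\Omega$;
- **(C2)** $\lambda_k\ge\underline\lambda>0$ for all $k$;
- **(C3)** $\sigma:=\inf_k\rho_k(4-\rho_k)>0$.

Let $p\in\Omega$. By (1), (C1) and the equality $\lambda_k\|\nabla f(z_k)\|^2=\rho_kf(z_k)$,

$$
\begin{aligned}
\|w_k-p\|^2&\le\|z_k-p\|^2-2\lambda_k\langle\nabla f(z_k),z_k-p\rangle+\lambda_k^2\|\nabla f(z_k)\|^2\\
&\le\|z_k-p\|^2-(4-\rho_k)\lambda_kf(z_k).
\end{aligned}\tag{4}
$$

Condition (C3) gives $4-\rho_k\ge\sigma/4$. With $c=\sigma\underline\lambda/4>0$, we obtain

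$$\|w_k-p\|^2\le\|z_k-p\|^2-cf(z_k). \tag{5}$$

This computation uses only (3) and (C1)–(C3). It does not depend on how $z_k$ was produced.

The weak convergence theorem now follows from the classical Fejér–Opial argument [18,19], for which no novelty is claimed.

**Theorem 3.1** ([5, Theorem 3.1]). *Let Algorithm 1 generate an infinite sequence $\{z_k\}$, and let (C1)–(C3) hold. Put $D_k=\rho_k(4-\rho_k)f(z_k)^2/\|\nabla f(z_k)\|^2$. Then*

- *(a) $\|z_{k+1}-p\|^2\le\|z_k-p\|^2-D_k$ for all $k$ and all $p\in\Omega$;*
- *(b) $\{z_k\}$ is bounded and $\sum_kD_k<\infty$;*
- *(c) $f(z_k)\to0$, and $\{z_k\}$ converges weakly to a point of $\Omega$.*

*Proof.* Statement (a) is (4), and summing it gives (b). Since $cf(z_k)\le D_k$, we have $f(z_k)\to0$. For each $\delta>0$, the set $\{z\in S\mid f(z)\le\delta\}$ is closed and convex, hence weakly closed, and it contains a tail of $\{z_k\}$. So every weak cluster point lies in $\Omega$.

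Let $p,q$ be two such points. By (a), the continuous affine function $h(z)=\|z-p\|^2-\|z-q\|^2$ has a limit along $\{z_k\}$. Hence $h(p)=h(q)$, which means that $p=q$. A bounded sequence in $H$ with only one weak cluster point converges weakly. $\square$

We turn to the split problems. Both have the form $(P)$ with

$$f(z)=\tfrac12\|(I-P_E)Gz\|^2, \tag{6}$$

where $G$ is a bounded linear operator and $E$ is a nonempty closed convex set:

- for $(SEP)$, take $H=H_1\times H_2$, $S=C\times Q$, $G(x,y)=Ax-By$ and $E=\{0\}$;
- for $(SFP)$, take $H=H_1$, $S=C$, $G=A$ and $E=Q$.

The function (6) is convex and of class $C^1$, with $\nabla f(z)=G^*(I-P_E)Gz$; see [19].

**Proposition 3.2.** *Suppose that $(SEP)$, respectively $(SFP)$, has a solution and that (C3) holds. Then any sequence of steps (3) for the function (6) satisfies (C1) and (C2). In particular, an infinite sequence generated by Algorithm 1 converges weakly to a solution, and $\|(I-P_E)Gz_k\|\to0$.*

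*Proof.* Put $r_k=(I-P_E)Gz_k$ and let $p\in\Omega$. Since $Gp\in E$, the projection inequality gives

$$\langle\nabla f(z_k),z_k-p\rangle=\|r_k\|^2+\langle r_k,P_EGz_k-Gp\rangle\ge\|r_k\|^2=2f(z_k).$$

Since $\rho_k\ge\sigma/4$, we also have

$$\lambda_k=\frac{\rho_k\|r_k\|^2}{2\|G^*r_k\|^2}\ge\frac{\sigma}{8\|G\|^2}.$$

The last assertion follows from Theorem 3.1. $\square$

## 4. Strong convergence of the anchored method

The Halpern version of the method averages each projected point with a fixed anchor. The weights $\alpha_k\in(0,1)$ are subject to

- **(B1)** $\alpha_k\to0$ and $\sum_k\alpha_k=\infty$.

**Algorithm 2** ([5, Algorithm 3])

- **Step 1.** Take $w,z_0\in S$ and $k=0$.
- **Step 2.** Stop if $\nabla f(z_k)=0$.
- **Step 3.** Compute $w_k$ by (3) and put $z_{k+1}=\alpha_kw+(1-\alpha_k)w_k$.
- **Step 4.** Increase $k$ by one and return to Step 2.

**Theorem 4.1** ([5, Theorem 5.1]). *Let Algorithm 2 generate an infinite sequence $\{z_k\}$, and let (C1)–(C3) and (B1) hold. Then $\{z_k\}$ lies in $S$ and converges strongly to $z^*=P_\Omega w$.*

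*Proof.* The iterates lie in $S$ by convexity. Put $d=\|w-z^*\|$ and $a_k=\|w_k-z^*\|^2$. Inequality (5) at index $k+1$, followed by (2), gives

$$
\begin{aligned}
a_{k+1}&\le\|z_{k+1}-z^*\|^2-cf(z_{k+1})\\
&\le(1-\alpha_k)a_k+\alpha_k\Big[d^2-\|z_{k+1}-w\|^2-\frac{c}{\alpha_k}f(z_{k+1})\Big].
\end{aligned}\tag{7}
$$

Let $\varepsilon>0$. Since $c/\alpha_k\to\infty$ and $f\ge0$, Lemma 2.1 shows that the bracket is at most $\varepsilon$ from some index $N$ on. For $k\ge N$ we therefore have

$$a_{k+1}-\varepsilon\le(1-\alpha_k)(a_k-\varepsilon)\le\dots\le(a_N-\varepsilon)\prod_{j=N}^k(1-\alpha_j).$$

The product tends to zero because $\sum_j\alpha_j=\infty$, so $\limsup_k a_k\le\varepsilon$. As $\varepsilon$ is arbitrary, $w_k\to z^*$. Hence $z_{k+1}=\alpha_kw+(1-\alpha_k)w_k\to z^*$. $\square$

For the split problems we recover Propositions 5.2 and 5.3 of [5], the second of which goes back to López et al. [4].

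**Proposition 4.2.** *Suppose that $(SEP)$, respectively $(SFP)$, has a solution and that (C3) and (B1) hold. Then an infinite sequence generated by Algorithm 2 for the function (6) converges strongly to the solution nearest to $w$.*

*Proof.* Proposition 3.2 supplies (C1) and (C2), so Theorem 4.1 applies. $\square$

*Remark 1.* If Algorithm 2 stops, it returns a point of $\Omega$ that may differ from $z^*$. One can instead put $w_k=z_k$ whenever $\nabla f(z_k)=0$ and continue. At such an index $f(z_k)=0$, so (5) remains true. The same proof then gives $z_k\to z^*$, with (C2) required only at the other indices.

*Remark 2.* The proof uses (C1) only for $p=z^*$. Moreover, using (4) in place of (5) shows that (C2) and (C3) can be replaced in Theorem 4.1 by the single weaker condition $(4-\rho_{k+1})\lambda_{k+1}/\alpha_k\to\infty$.

## 5. Conclusions

The strong convergence theorem of Vuong, Strodiot and Nguyen follows, under its original hypotheses, from adding the estimate for the anchoring step to the estimate for the *next* gradient step. The resulting error term is bounded by the gap between the optimal value of the nearest-solution problem and that of its exterior penalization with parameter $c/\alpha_k$. Completeness of $H$ makes this gap tend to zero, whatever the positions of the iterates. This is why the boundedness, subsequence and weak compactness arguments of the earlier proofs can be omitted.
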